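# A SHORT PROOF OF THE DOUKHAN–BRANDIÈRE THEOREM ON DEPENDENT NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doukhan and Brandière gave three sets of moment and dependence conditions under which the noise series of a stochastic algorithm converges almost surely. We give a short proof that uses no outside moment, covariance or maximal inequality. For γ-weakly dependent noise, we write the range of the partial sums as the sum of two reflected walks. One convexity inequality then gives the moment bound and the maximal bound together. For weakly dependent noise, a direct fourth moment estimate replaces the combinatorial recursion. One endpoint case requires bounded noise, and we show that it is false without this assumption. We also reprove the convergence of the linear regression algorithm for bounded data with geometric dependence, and correct its rate.

**AMS Subject Classification:** Primary 62L20; Secondary 60E15, 60F15, 62J05.

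**Key words and phrases:** Stochastic approximation, dependent noise, maximal inequality, reflected walk, linear regression.

## 1. INTRODUCTION

Let $(Z_n)$ be an algorithm in $\mathbf R^d$ of the form

$$Z_{n+1}=Z_n+a_nh(Z_n)+c_n(\zeta_{n+1}+r_{n+1}).\tag{1}$$

Here $h$ is continuous, $a_n\downarrow0$, $\sum a_n=\infty$, $a_n=O(c_n)$ and $r_n\to0$ almost surely (a.s.). The ODE method [2] describes the bounded trajectories of (1) through the flow of $\dot z=h(z)$. All that it asks of the noise is that

$$\sum_n c_n\zeta_{n+1}\quad\text{converges a.s.}\tag{2}$$

The main result of Doukhan and Brandière [7] establishes (2) for two kinds of dependent noise.

Since (2) can be checked coordinate by coordinate, we take $(\zeta_i)_{i\ge1}$ real and centered. The weights $c_i\ge0$ are deterministic. After shifting their index, we put $\Sigma_n=\sum_{i=1}^nc_i\zeta_i$.

The first kind of dependence comes from Doukhan and Louhichi [8]. The noise is *weakly dependent*, with coefficients $\varepsilon_r\downarrow0$, if

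$$|\mathrm{Cov}(F(\zeta_{t_1},\dots,\zeta_{t_u}),G(\zeta_{t_{u+1}},\dots,\zeta_{t_{u+v}}))|\le C(u,v)(\mathrm{Lip}\,F+\mathrm{Lip}\,G)\,\varepsilon_r\tag{3}$$

whenever $t_1\le\dots\le t_{u+v}$, $t_{u+1}-t_u\ge r\ge1$ and $|F|,|G|\le1$. Lipschitz constants refer to the $\ell^1$ norm.

Two bounds for products go with this notion. For $t_1\le\dots\le t_q$, $1\le u<q$ and $r=t_{u+1}-t_u\ge0$, they read

$$|\mathrm{Cov}(\zeta_{t_1}\cdots\zeta_{t_u},\zeta_{t_{u+1}}\cdots\zeta_{t_q})|\le D_qM^{q-2}\varepsilon_r,\tag{4}$$

$$|\mathrm{Cov}(\zeta_{t_1}\cdots\zeta_{t_u},\zeta_{t_{u+1}}\cdots\zeta_{t_q})|\le M_q\int_0^{\varepsilon_r\wedge1}Q_{t_1}(x)\cdots Q_{t_q}(x)\,dx,\tag{5}$$

where $D_q,M,M_q$ are constants and $Q_i$ is the generalized inverse of $t\mapsto P(|\zeta_i|>t)$.

The second kind, *γ-weak dependence*, comes from Dedecker and Doukhan [4]. Given a filtration $(\mathcal F_i)$ to which the noise is adapted, for instance the natural one, it is measured by

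$$\gamma_r=\sup_i\|E(\zeta_{i+r}\mid\mathcal F_i)\|_1,\qquad r\ge0.$$

We shall also use the tail condition

$$P(|\zeta_i|>t)\le\tau t^{-k}\qquad(i\ge1,\ t>0).\tag{6}$$

**THEOREM 1.1** ([7], Sections 2 and 3). *Let $\sum c_i^2<\infty$. Then $(\Sigma_n)$ converges a.s. in each of the following cases.*

(a) *The noise is weakly dependent and, for some integer $p>2$, (4) holds for $2\le q\le p$ and $\sum_r(r+1)^{p-2}\varepsilon_r<\infty$. If $p=3$, the noise is also uniformly bounded.*

(b) *The noise is weakly dependent and, for some integer $p>2$, (5) holds for $2\le q\le p$, (6) holds with $k>p$, and $\sum_r(r+1)^{p-2}\varepsilon_r^{(k-p)/k}<\infty$.*

(c) *For some real $p\ge2$, (6) holds with $k>p$, and*

$$\sum_{i\ge1}\sum_{r\ge0}c_ic_{i+r}\gamma_r^m<\infty,\qquad m=\frac{2(k-p)}{p(k-1)}.$$

These are conditions (17), (18) and (20) of [7]. The convergence argument there needs $p>2$, as stated in Section 4.1 of that paper. We add $p=2$ in (c) only. Condition (4) is intended in [7] for bounded noise. We use boundedness only when $p=3$, and the Appendix shows that it cannot then be omitted.

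**Earlier proofs of (c).** The proof in [7] rests on four outside results: the moment inequality of [4], the quantile covariance inequality of [4], Fréchet's inequality, and a maximal inequality of Billingsley's type. The first is itself proved by a second order Taylor expansion, an induction and a differential inequality; see also [5].

The shortest other route we know is Garsia's argument [10], as adapted by Rio [19] and by Dedecker and Rio [6]. It compares the maximum with the last partial sum in $L^2$, after which the variance is estimated separately. This yields convergence, but not the $L^p$ bound of [7]. The $L^p$ maximal inequalities of [5] and [17] also take two steps, and they use Doob's inequality.

Proposition 3.1 below takes one step, for every $p\ge2$. This is our main simplification, and we have not met its proof elsewhere. Its ingredients are familiar. The reflected walk is Lindley's [15], and Kingman [12] estimated its moments from its recursion. Summation by parts followed by conditioning is taken from [19] and [6]. For pathwise proofs of martingale inequalities, see [1].

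**Earlier proofs of (a) and (b).** Here [7] follows [8], where a nonlinear recursion over all orders up to $p$ is solved with Catalan numbers. We observe that for $p\ge4$ only the fourth moment is needed, and that the Cauchy–Schwarz inequality bounds it. Estimates of this kind are classical for weakly multiplicative systems ([9], [16]). The bisection used to pass to the maximum goes back to Billingsley [3] and Móricz [18]. For $p=3$, the argument of [7] bounds only $|E\Sigma_n^3|$, which does not control $|\Sigma_n|$. We close this gap by a truncation.

Sections 2 and 3 state the inequalities and deduce Theorem 1.1. Sections 4 and 5 return to the applications in [7]. The inequalities are proved in Section 6.

The letter $K$ denotes a constant that may change from line to line. In every case we shall show that, for some $s\ge2$,

$$\Big\|\sup_{n>a}|\Sigma_n-\Sigma_a|\Big\|_s\to0\qquad(a\to\infty).\tag{7}$$

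This suffices, because $\sup_{n,n'\ge a}|\Sigma_n-\Sigma_{n'}|$ decreases with $a$ and so, by (7), tends to zero a.s.

## 2. WEAKLY DEPENDENT NOISE

Let $\theta_q(r)$ be the supremum of the left side of (4), for given $q$ and $r$. Under (6) we have $Q_i(x)\le(\tau/x)^{1/k}$. Hence (5) implies, for $q<k$,

$$\theta_q(r)\le\frac{k}{k-q}\,M_q\,\tau^{q/k}\varepsilon_r^{(k-q)/k}.\tag{8}$$

For a finite interval $I$ of positive integers, put

$$\Sigma(I)=\sum_{i\in I}c_i\zeta_i,\qquad\sigma(I)^2=\sum_{i\in I}c_i^2,$$

and let $\Sigma^*(I)$ be the maximum of $|\Sigma(J)|$ over the initial segments $J$ of $I$.

**PROPOSITION 2.1.** *For centered variables with finite fourth moments,*

$$E\,\Sigma(I)^4\le24\,\sigma(I)^4\sum_{r\ge0}(2r+1)\theta_4(r).$$

**LEMMA 2.2.** *Let $s>2$, and suppose that*

$$\|\Sigma(I)\|_s\le A\,\sigma(I)\quad\text{for every finite interval }I.\tag{9}$$

*Then $\|\Sigma^*(I)\|_s\le A'\sigma(I)$ for every such $I$, where $A'=A/(1-2^{1/s-1/2})$.*

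**LEMMA 2.3.** *In cases* (a) *and* (b) *with $p=3$, inequality* (9) *holds with $s=16/7$ and some $A$.*

**Proof of Theorem 1.1 (a), (b).** If $p\ge4$, then (4) or (8) gives $\sum(2r+1)\theta_4(r)<\infty$. So (9) holds with $s=4$, by Proposition 2.1. If $p=3$, it holds by Lemma 2.3. By Lemma 2.2 and monotone convergence, the norm in (7) is at most $A'(\sum_{i>a}c_i^2)^{1/2}$, which tends to zero. ∎

The moment bounds of order $p$ in [7] are thus not needed for convergence. They too can be obtained without solving a recursion.

**PROPOSITION 2.4.** *Let $p\ge2$ be an integer, let the centered variables $\zeta_i$ belong to $L^p$, and put*

$$V_q=\sum_{i=1}^nc_i^q\sum_{r=0}^{n-1}(r+1)^{q-2}\theta_q(r).$$

*Then $|E\Sigma_n^p|\le2^{p-2}p!\,\max_{2\le q\le p}V_q^{p/q}$.*

To compare with [7], replace $\theta_q$ by its bound (4) or (8). Suppose that the constants $D_q$, or likewise $M_q$, satisfy

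$$D_q\le D_2^{(p-q)/(p-2)}D_p^{(q-2)/(p-2)}\qquad(2<q<p).\tag{10}$$

By Hölder's inequality the $V_q$ then satisfy (10) as well, so the maximum equals $V_p\vee V_2^{p/2}$. Since $2^{p-2}p!\le(2p-2)!/(p-1)!$, we recover Propositions 2.1 and 2.2 of [7], with two provisos about constants.

- Condition (10) is a hypothesis of Proposition 2.2 of [7], and is used tacitly in the proof of Proposition 2.1 there. It can always be met by replacing all the constants by the largest one.
- The factor $\tau^{1/k}$ in formula (16) of [7] has the wrong homogeneity. Here it becomes $\tau^{p/k}$, together with the factors $k/(k-q)$ from (8).

## 3. γ-WEAKLY DEPENDENT NOISE

Write $E_i=E(\,\cdot\mid\mathcal F_i)$.

**PROPOSITION 3.1.** *Let $p\ge2$ be real and let $X_1,\dots,X_n\in L^p$ be real and adapted. Put $S_0=0$, $S_j=X_1+\dots+X_j$ and*

$$R=\max_{0\le j\le n}S_j-\min_{0\le j\le n}S_j,\qquad H=\sum_{i=1}^n|X_i\,E_i(X_i+\dots+X_n)|.$$

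*Then $\|R\|_p^2\le2^pp(p-1)\|H\|_{p/2}$.*

For martingale differences $H=\sum X_i^2$, and this is the upper Burkholder–Davis–Gundy inequality for $p\ge2$. We make no attempt to optimize the constant.

**PROPOSITION 3.2.** *Assume* (6) *with $k>p\ge2$, and let $m$ be as in Theorem* 1.1. *There is $K=K(p,k,\tau)$ such that, for $0\le a<n$,*

$$\Big\|\max_{a<j\le n}|\Sigma_j-\Sigma_a|\Big\|_p^2\le K\sum_{a<i\le j\le n}c_ic_j\gamma_{j-i}^m.\tag{11}$$

With $a=0$, this contains Proposition 3.1 of [7].

**Proof of Theorem 1.1 (c).** Let $n\to\infty$ in (11). The right side becomes the tail of a convergent series, which gives (7). ∎

## 4. EXAMPLES OF APPLICATION

**4.1. Robbins–Monro and Kiefer–Wolfowitz algorithms.** Their noise series are $\sum c_n\zeta_{n+1}$ and $\sum(c_n/b_n)\zeta_{n+1}$, where $b_n$ is the width of the finite difference. Theorem 1.1 applies with weights $c_n$ and $c_n/b_n$ respectively, and these need not be monotone. For square summable weights, $\sum_ic_ic_{i+r}\le\sum_ic_i^2$, so the series in (c) converges as soon as $\sum\gamma_r^m<\infty$.

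**4.2. Triangular arrays.** Let $U_n=\sum_{i\le n}c_{ni}\zeta_i$ with $c_{ni}\ge0$. Apply to each row either Proposition 2.4 with $p$ even, or Proposition 3.2. If the resulting bound is uniform in $n$, Markov's inequality gives

$$\sum_nP(n^{-1/\rho}|U_n|\ge t)<\infty\qquad(0<\rho<p,\ t>0).$$

This is the complete convergence considered in Section 5 of [7].

## 5. LINEAR REGRESSION

Let $(y_n,x_n)\in\mathbf R\times\mathbf R^d$ be bounded and stationary. Put $C_n=x_nx_n^T$ and $C=EC_n$. Assume that the least eigenvalue $\lambda$ of $C$ is positive, and let $Z^*=C^{-1}E(y_nx_n)$. The algorithm is

$$Z_{n+1}=Z_n+c_n(y_{n+1}x_{n+1}-C_{n+1}Z_n),\qquad c_n=g/n,\quad g>0.$$

**PROPOSITION 5.1.** *Suppose that the centered entries of $(C_n)$ and $(y_nx_n)$ have geometrically decreasing coefficients $\gamma_r$. Then $Z_n\to Z^*$ a.s. More precisely, $|Z_n-Z^*|=O(n^{-\beta})$ a.s. whenever $0<\beta<\min(1/2,g\lambda)$.*

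Proposition 6.1 of [7] asserts this convergence. It also asserts the rate $O(n^{-1/2})$ when $2g\sup|x_n|^2<1$, which is false. Indeed, take $d=1$, $x_n=1$, $y_n=0$, $Z_1=1$ and $g<1/2$. Then $Z^*=0$, while $Z_n=\prod_{j<n}(1-g/j)$ has exact order $n^{-g}$.

Transferring rates from the coefficients of a linear algorithm to its solution is a known idea; see [13] and the references there. We use the perturbed state device (see [14]), so that Theorem 1.1 is applied to the data only.

**Proof.** Put $Y_n=Z_n-Z^*$ and $\eta_n=y_nx_n-C_nZ^*$. Then $\eta_n$ is centered and

$$Y_{n+1}-Y_n=c_n(\eta_{n+1}-C_{n+1}Y_n).$$

Apply Theorem 1.1 (c) to each centered entry of $(C_n)$ and $(y_nx_n)$. It shows that $\sum j^{\beta-1}(C_{j+1}-C)$ and $\sum j^{\beta-1}\eta_{j+1}$ converge a.s. Fix such an outcome; constants may now depend on it. By Abel summation,

$$B_n=\sum_{j\ge n}c_j(C_{j+1}-C)=O(n^{-\beta}),\qquad b_n=\sum_{j\ge n}c_j\eta_{j+1}=O(n^{-\beta}).$$

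Set $\tilde Y_n=(I-B_n)Y_n+b_n$. Substitution gives

$$\tilde Y_{n+1}=(I-c_nC)\tilde Y_n+c_nC(\tilde Y_n-Y_n)-B_{n+1}(Y_{n+1}-Y_n).$$

For large $n$ we have $\|I-c_nC\|=1-g\lambda/n$ and $|Y_n|\le2|\tilde Y_n|+1$. The last two terms are therefore $O(n^{-1-\beta})(1+|\tilde Y_n|)$. Choose $\alpha\in(\beta,g\lambda)$. For large $n$,

$$|\tilde Y_{n+1}|\le(1-\alpha/n)|\tilde Y_n|+Kn^{-1-\beta}.$$

Since $(1+1/n)^\beta\le1+\beta/n$, the numbers $u_n=n^\beta|\tilde Y_n|$ eventually satisfy

$$u_{n+1}\le\Big(1-\frac{\alpha-\beta}n\Big)u_n+\frac{2K}n\le\max\Big(u_n,\frac{2K}{\alpha-\beta}\Big).$$

Hence $(u_n)$ is bounded, and $Y_n=(I-B_n)^{-1}(\tilde Y_n-b_n)=O(n^{-\beta})$. ∎

## 6. PROOFS

**6.1. Proof of Proposition 2.1.** Write an ordered quadruple as $i\le i+r\le j\le j+r'$. The variables are centered, so the expectation of the product is the covariance of the first factor with the other three. It is also the covariance of the last factor with the other three. Hence

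$$|E\zeta_i\zeta_{i+r}\zeta_j\zeta_{j+r'}|\le\theta_4(r\vee r').$$

Set the weights outside $I$ to zero and drop the constraint $i+r\le j$. This gives

$$E\,\Sigma(I)^4\le24\sum_{r,r'\ge0}\theta_4(r\vee r')\Big(\sum_ic_ic_{i+r}\Big)\Big(\sum_jc_jc_{j+r'}\Big).$$

Each bracket is at most $\sigma(I)^2$, and exactly $2l+1$ pairs $(r,r')$ have maximum $l$. ∎

**6.2. Proof of Lemma 2.2.** We use induction on the length of $I$, starting from the empty interval. Let $j$ be the first index in $I$ at which the running sum of the $c_i^2$ reaches $\sigma(I)^2/2$. The parts $I^-$ and $I^+$ of $I$ strictly before and after $j$ satisfy $\sigma(I^\pm)\le2^{-1/2}\sigma(I)$. Moreover,

$$\Sigma^*(I)\le|\Sigma(I^-\cup\{j\})|+\max(\Sigma^*(I^-),\Sigma^*(I^+)).$$

Since $\max(x,y)^s\le x^s+y^s$ for $x,y\ge0$, we get

$$\|\Sigma^*(I)\|_s\le(A+2^{1/s-1/2}A')\,\sigma(I)=A'\sigma(I).\qquad∎$$

**6.3. Proof of Lemma 2.3.** In both cases $\sum(r+1)\varepsilon_r<\infty$, and we may assume $\varepsilon_0\ge1$. Let $f$ be 1-Lipschitz with $|f|\le L$, where $L\ge1$. Put $\xi_i=f(\zeta_i)-Ef(\zeta_i)$ and $T(f)=\sum_{i\in I}c_i\xi_i$.

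Products of the variables $\xi_i/(2L)$ are 1-Lipschitz functions of the corresponding $\zeta_i$, bounded by 1. By (3) for $r\ge1$, and by boundedness for $r=0$, the coefficients of the sequence $(\xi_i)$ satisfy

$$\theta_q(r)\le KL^q\varepsilon_r\qquad(q=2,4).\tag{12}$$

Proposition 2.1 gives $\|T(f)\|_4\le KL\sigma(I)$. Taking for $f$ the truncation $g_L(x)=\max(-L,\min(x,L))$, with $L$ large, settles case (a).

In case (b), let $f_0=g_1$ and $f_l=g_{2^l}-g_{2^{l-1}}$ for $l\ge1$. Then $\Sigma(I)=\sum_lT(f_l)$. Each $f_l$ is 1-Lipschitz and bounded by $2^l$. For $l\ge1$ it vanishes on $[-2^{l-1},2^{l-1}]$, so (6) gives $Ef_l(\zeta_i)^2\le K2^{(2-k)l}$ for all $l\ge0$. Together with (12), this yields

$$|\mathrm{Cov}(f_l(\zeta_i),f_l(\zeta_{i+r}))|\le K4^l\min(\varepsilon_r,2^{-kl})\le K2^{-l}\varepsilon_r^{(k-3)/k}.$$

The right side is summable in $r$. Thus

$$\|T(f_l)\|_2\le K2^{-l/2}\sigma(I),\qquad\|T(f_l)\|_4\le K2^l\sigma(I).$$

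By Hölder's inequality,

$$\|T(f_l)\|_{16/7}\le\|T(f_l)\|_2^{3/4}\|T(f_l)\|_4^{1/4}\le K2^{-l/8}\sigma(I).$$

Summing over $l$ proves (9). ∎

**6.4. Proof of Proposition 2.4.** For an ordered tuple $t$, let $\zeta_t$ and $c_t$ denote the corresponding products. If $t$ has length $q\ge2$ and largest gap $r$, put $\theta(t)=\theta_q(r)$. If it has length one, put $\theta(t)=0$.

As in [8], cut $t$ at a largest gap into $t'$ and $t''$. Then $|E\zeta_t|\le\theta(t)+|E\zeta_{t'}||E\zeta_{t''}|$. Repeating this before any summation, we find

$$|E\zeta_t|\le\sum_\pi\prod_{b\in\pi}\theta(b),$$

where $\pi$ runs over the partitions of $t$ into consecutive blocks.

Multiply by $c_t$, sum over the ordered $p$-tuples in $\{1,\dots,n\}$, and drop the order constraints between blocks. A block of length $q$ has at most $(q-1)(r+1)^{q-2}$ gap patterns with maximum $r$. For each pattern, the sum of $c_b$ over all positions is at most $\sum_{i\le n}c_i^q$, by Hölder's inequality. So the block contributes at most $(q-1)V_q$, and

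$$|E\Sigma_n^p|\le p!\,\max_{2\le q\le p}V_q^{p/q}\ \sum_{l\ge1}\ \sum_{\substack{q_1+\dots+q_l=p\\ q_j\ge2}}\ \prod_{j=1}^l(q_j-1).$$

The double sum is the coefficient of $x^p$ in $\sum_{l\ge1}(x/(1-x))^{2l}=x^2/(1-2x)$, namely $2^{p-2}$. ∎

**6.5. Proof of Proposition 3.1.** Let $W_j=S_j-\min_{0\le i\le j}S_i$. This sequence is adapted, $W_0=0$, and

$$W_j=(W_{j-1}+X_j)_+,\qquad0\le W_j\le R,\qquad|W_j-W_{j-1}|\le|X_j|.$$

The convex function $x\mapsto x_+^p$ lies above its tangent at $W_{j-1}+X_j$. Hence $W_j^p-W_{j-1}^p\le pW_j^{p-1}X_j$. Summing over $j$, and then by parts,

$$W_n^p\le p\sum_{j=1}^nW_j^{p-1}X_j=p\sum_{i=1}^n(W_i^{p-1}-W_{i-1}^{p-1})(X_i+\dots+X_n).$$

The factor $W_i^{p-1}-W_{i-1}^{p-1}$ is $\mathcal F_i$-measurable, and its modulus is at most $(p-1)R^{p-2}|X_i|$. Condition the $i$-th term on $\mathcal F_i$, and then use this bound. We obtain

$$EW_n^p\le p(p-1)E(R^{p-2}H).$$

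Replacing each $X_i$ by $-X_i$ gives the same estimate for $W_n'=\max_{0\le i\le n}S_i-S_n$. Now $R=W_n+W_n'$, so

$$ER^p\le2^pp(p-1)E(R^{p-2}H)\le2^pp(p-1)\|R\|_p^{p-2}\|H\|_{p/2}.$$

Since $\|R\|_p$ is finite, the result follows. ∎

**6.6. Proof of Proposition 3.2.** Apply Proposition 3.1 to $X_i=c_i\zeta_i$, $a<i\le n$. By the triangle inequality in $L^{p/2}$, it is enough to prove that

$$E|\zeta_iY|^{p/2}\le K\gamma_r^{(k-p)/(k-1)},\qquad\text{where }Y=E_i\zeta_{i+r}.\tag{13}$$

We may assume $\gamma_r>0$, since otherwise $Y=0$. For $T>0$ let $\phi(x)=(2|x|-T)_+^p$. This function is convex, and it is at least $|x|^p$ when $|x|\ge T$. Distinguishing whether or not $|x|\vee|y|\le T$, we get

$$|xy|^{p/2}\le T^{p-1}|y|+\phi(x)+\phi(y).$$

Integrating (6) gives $E\phi(\zeta_j)\le KT^{p-k}$ for every $j$. Jensen's inequality gives $E\phi(Y)\le E\phi(\zeta_{i+r})$. Therefore

$$E|\zeta_iY|^{p/2}\le T^{p-1}\gamma_r+KT^{p-k},$$

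and the choice $T=\gamma_r^{-1/(k-1)}$ proves (13). ∎

## 7. APPENDIX

We show that case (a) with $p=3$ fails for unbounded noise. We use Menshov's lemma (see [11]): *there is $\kappa>0$ such that, for each $N\ge2$, some bounded orthonormal variables $\varphi_1,\dots,\varphi_N$ satisfy*

$$P\Big(\max_{n\le N}|\varphi_1+\dots+\varphi_n|>\kappa\sqrt N\log_2N\Big)\ge\kappa.$$

The noise is made of independent consecutive blocks. For $j=1,2,\dots$ and $N=2^j$, take $4^N$ blocks distributed as $2^N\delta\,(\varphi_1,\dots,\varphi_N)$. Here $\delta$ is independent of the $\varphi_i$, takes each of the values $\pm1$ with probability $4^{-N}/2$, and is zero otherwise. Give every term in these blocks the weight $2^{-N}/(j\sqrt N)$. The weights are nonincreasing, and $\sum c_i^2=\sum j^{-2}<\infty$.

The noise is orthonormal, and all its joint moments of orders one and three vanish. So (4) holds for $q=2,3$ with $\varepsilon_r=2^{-r}$.

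In (3), the two groups of indices share at most one block, whose length $N$ must exceed $r$. Setting the variables of this block to zero in $F$ makes $F$ independent of $G$. It changes $F$ by at most $u2^{-N}\mathrm{Lip}\,F$ in $L^1$. Thus (3) holds with $C(u,v)=2u$ and the same $\varepsilon_r$.

However, within each block of length $N$ the weighted sums oscillate by more than $\kappa$ with probability at least $\kappa4^{-N}$. These events are independent and their probabilities have infinite sum. By the Borel–Cantelli lemma, $(\Sigma_n)$ diverges a.s. ∎
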